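# Orthogonal Stein Lasso: Exploiting Sparsity Without Ever Losing to Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether least squares estimates of many treatment effects can be shrunk toward a Lasso fit at no cost when the effects are not sparse. With a fixed penalty they cannot. In the Gaussian model, every nontrivial correction computed from the Lasso residual has higher risk than least squares somewhere. With the square-root Lasso they can. The James–Stein rule, applied as if the selected model had been chosen in advance, has risk no larger than least squares for every design, penalty level and coefficient vector. Its risk also exceeds that of the square-root Lasso by at most four units of noise variance. Both bounds extend to every convex penalty. A matrix-weighted version gives domination and the sparse rate under any quadratic loss of rank at least three. We also obtain recentered confidence sets, and transfer the results to dynamic panels with a machine-learned first stage.

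## 1 Introduction

A firm that prices many products needs an elasticity for each of them. Least squares estimates are unbiased but noisy. Lasso estimates are precise when a few product categories explain the heterogeneity, and can be worse than least squares otherwise. The analyst rarely knows which case applies.

Semenova, Goldman, Chernozhukov and Taddy (2017; hereafter SGCT) propose a compromise called Double Orthogonal Ridge. It pulls their residual-on-residual least squares estimator toward their Lasso, in the hope of a finite-sample gain under sparsity. We ask whether such a gain can be free. *Can a compromise keep the Lasso's accuracy where the Lasso works, and never have higher risk than least squares?*

The answer depends on how the penalty is scaled. No correction based on the residual of a fixed-penalty Lasso has this property. Suppose instead that the penalty is proportional to the length of the residual, as in the square-root Lasso. Let $y\sim N(\theta,I_p)$ be the standardized least squares estimate, $S$ its square-root Lasso fit, and $\hat s$ the dimension of the selected model. We prove that

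$$\hat\theta=S+\left(1-\frac{(p-\hat s-2)_+}{\|y-S\|^2}\right)_+(y-S)\tag{1.1}$$

satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\le\min\left\{p,\ \mathbb E\|S-\theta\|^2+4\right\}\quad\text{for every }\theta.\tag{1.2}$$

Here $p$ is the risk of least squares. The same data select the model and estimate it, yet the James–Stein constant needs no adjustment. The regressors may be arbitrarily collinear.

The reason is geometric. Moving $y$ directly away from its square-root fit never changes that fit, so Stein's integration by parts can be done one ray at a time. With a fixed penalty, the same movement eventually brings in new regressors and leaves a boundary term of the wrong sign.

**Literature review.** The paper connects Stein estimation with sparse regression. In the first literature, the positive-part rule of James and Stein (1961) and Baranchik (1964) shrinks toward a fixed point or subspace. The closest earlier work is Bock (1982) and Kuriki and Takemura (2000), who shrink toward a fixed polyhedron and a fixed convex set with regular boundary. We take from them the idea of integrating along normal rays with a curvature-dependent constant. Their results cover an $\ell_1$ ball of given radius, but obtaining the sparse rate that way requires knowing the norm of the true coefficients. George (1986) combines many subspace targets, which takes one term per support in a sparse model. Zhou and Hwang (2005) construct minimax thresholding rules for sparsity in an orthonormal basis. To our knowledge, no earlier estimator based on convex programming combines exact domination with the Lasso rate for general designs.

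In the second literature, Leeb and Pötscher (2008) and Hansen (2016) document the poor worst-case risk of sparse estimators. The square-root Lasso is due to Belloni et al. (2011); see also Sun and Zhang (2012). Tian et al. (2018) describe its selection regions for use in conditional inference. Armstrong et al. (2020) and Dilber and Gray (2025) study regularized treatment-effect regressions with aims other than domination.

**Structure of the paper.** Section 2 defines the model and the estimator. Section 3 states the finite-sample results, and Section 4 carries them to dynamic panels. Section 5 concludes. Proofs are in the Appendix.

## 2 Set-Up and Motivation

After the controls are partialled out, the panel model of SGCT is

$$\tilde Y_{it}=\tilde D_{it}'\beta_0+U_{it},\qquad \beta_0\in\mathbb R^p.$$

Let $\hat\beta$ be their Orthogonal Least Squares estimator and $V$ its covariance matrix. The analyst hopes that $\beta_0=Bb_0$ for a sparse $b_0\in\mathbb R^d$, where $B$ is a known $p\times d$ dictionary of rank $p$. Put $y=V^{-1/2}\hat\beta$, $\theta=V^{-1/2}\beta_0$ and $X=V^{-1/2}B$. Until Section 4 we work in the Gaussian model

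$$y=\theta+\xi,\qquad \xi\sim N(0,I_p).\tag{2.1}$$

For $A\succeq0$, define the risk $R_A(\hat\theta)=\mathbb E(\hat\theta-\theta)'A(\hat\theta-\theta)$, and write $R=R_I$. Least squares has risk $\operatorname{tr}A$ at every $\theta$.

A *penalty* is a closed proper convex function $\Psi:\mathbb R^p\to[0,\infty]$. The *Lasso penalty* is $\Psi(\mu)=\lambda\min\{\|b\|_1:Xb=\mu\}$, with $\lambda>0$. The ordinary penalized fit is

$$L(y)=\arg\min_\mu\ \tfrac12\|y-\mu\|^2+\Psi(\mu).$$

Under homoskedasticity, the Lasso penalty makes $L$ the Orthogonal Lasso of SGCT. Otherwise $L$ is its efficiently weighted version.

For a constant $\nu>0$, define

$$F(y)=\min_\mu\ \|y-\mu\|+\Psi(\mu)/\nu.\tag{2.2}$$

The *square-root fit* $S(y)$ is the minimizer farthest from $y$, which is unique by Lemma 6.1. Write $\ell(y)=\|y-S(y)\|$. The function $F$ is finite and convex, so it has a Hessian $H(y)$ almost everywhere. Set $H=0$ elsewhere.

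### 2.1 Motivating Examples

**Example 1 (Product hierarchy).** Let $\beta_0$ collect the elasticities of the leaves of a product tree, and let $B$ contain a dummy for every node. A parent's dummy is the sum of its children's, so $d>p$ and the design is singular. Our domination results allow this.

**Example 2 (Pricing loss).** The profit forgone through an error in an elasticity is locally quadratic in that error. This suggests a loss matrix $W$ for $\beta_0$ that reflects sales and margins. It corresponds to $A=V^{1/2}WV^{1/2}$, which is rarely a multiple of the identity.

**Example 3 (Double Orthogonal Ridge).** With $r=y-L(y)$, this estimator is $L+X(X'X+\tau I)^{-1}X'r$. Take $X=I_p$ and let every $|\theta_j|\to\infty$. Then every $|r_j|\to\lambda$, and the risk tends to

$$p\left\{1+\lambda^2\tau^2/(1+\tau)^2\right\}.$$

For $p=77$ and $\tau=0.9$, the largest values in the application of SGCT, and $\lambda^2=2\log p$, this is about three times the risk of least squares.

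**Definition 2.1 (Orthogonal Stein Lasso).**

1. Compute Orthogonal Least Squares and standardize it to obtain $y$.
2. Solve (2.2) for $S$ and $\ell$, and set $\kappa=(\ell\operatorname{tr}H-1)_+$.
3. Report $\hat\theta=S+(1-\kappa/\ell^2)_+(y-S)$, with $\hat\theta=y$ if $\ell=0$.

The estimate of $\beta_0$ is $V^{1/2}\hat\theta$. The definition applies to any penalty.

## 3 Theoretical Results

Throughout, $X$, $\Psi$ and $\nu$ are nonrandom, and $C$ denotes an absolute constant.

### 3.1 Fixed Penalty

**Theorem 3.1 (Impossibility).** *Let $L$ be the Lasso fit, for any $X$ of rank $p$ and any $\lambda>0$. Let $A\succeq0$ and let $g:\mathbb R^p\to\mathbb R^p$ be Borel. If*

$$R_A\big(y-g(y-L(y))\big)\le\operatorname{tr}A\quad\text{for every }\theta,$$

*then $A\,g(y-L(y))=0$ almost surely.*

The residual $r=y-L$ determines the selected set $\{j:|X_j'r|=\lambda\}$. The theorem therefore covers the Lasso, the least squares refit on that set, Double Orthogonal Ridge, and debiasing with any fixed matrix. Each either has the same loss as least squares or has higher risk somewhere. It also covers rule (1.1) with the ordinary Lasso in place of $S$.

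### 3.2 Square-Root Penalty

For the Lasso penalty, the curvature term in Definition 2.1 is a simple count.

**Lemma 3.1 (Shrinkage constant).** *For the Lasso penalty, let $\hat s$ be the rank of the columns $X_j$ with $\nu|X_j'(y-S)|=\lambda\ell$. Then $\kappa=(p-\hat s-2)_+$ almost everywhere on $\{\ell>0\}$. Thus Definition 2.1 gives (1.1).*

**Theorem 3.2 (Orthogonal Stein Lasso).** *For every penalty, every $\nu>0$ and every $\theta$:*

*(a) $R(\hat\theta)\le p-\mathbb E\|\hat\theta-y\|^2$.*

*(b) $R(\hat\theta)\le R(S)+4-\mathbb E\|\hat\theta-S\|^2$.*

*(c) For the Lasso penalty with $\max_j\|X_j\|\le1$, $p\ge3$ and $\lambda/\nu>\sqrt{2\log(2d)/p}$, we have $R(\hat\theta)<p$.*

This is the central result, and it implies (1.2). By (a), the risk falls by at least the mean squared distance that the estimate moves. By (b), protection against a wrong belief in sparsity costs at most the variance of four coefficients. The theorem also covers group, fused, sorted-$\ell_1$ and nuclear-norm penalties, and arbitrary convex constraints.

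**Remark 3.1 (Unknown variance).** Suppose $\xi\sim N(0,\sigma^2I_p)$, and $\hat\sigma^2\sim\sigma^2\chi^2_n/(n+2)$ is independent of $y$, as in the normal linear model. Replace $\kappa$ by $\hat\sigma^2\kappa$. Then (a) holds with $\sigma^2p$ in place of $p$. The square-root Lasso does not use $\sigma$, so this estimator is fully feasible.

We next compare $\hat\theta$ with the ordinary fit $L$. Define

$$\mathcal C(\theta)=R(L)+\operatorname{df}(L),\qquad \operatorname{df}(L)=\mathbb E\langle\xi,L-\theta\rangle.$$

For the Lasso, $\operatorname{df}(L)$ is the expected dimension of the selected model (Tibshirani and Taylor, 2012).

**Theorem 3.3 (Comparison with the ordinary fit).** *Take any penalty and $\nu=(1-\delta)\sqrt p$, where $0<\delta\le1/2$.*

*(a) If $1+R(L)^{1/2}\le\delta\sqrt p/8$, then $\mathbb E\|S-L\|^2\le C\{\delta\,\mathcal C(\theta)+pe^{-\delta^2p/4}\}$.*

*(b) If $\delta=1/2$, then $R(\hat\theta)\le\min\{p,\ C(1+\mathcal C(\theta))\}$ for every $\theta$.*

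*(c) Take the Lasso penalty with $\max_j\|X_j\|\le1$ and $\lambda=5\sqrt{\log(2d)}$. Let $\theta=Xb_0$, where $b_0$ has support $J$ of size $s$. Suppose that, for some $\phi>0$, $\phi\|h_J\|_1\le\sqrt s\|Xh\|$ whenever $\|h_{J^c}\|_1\le3\|h_J\|_1$. Then $\mathcal C(\theta)\le C\{1+s\log(2d)/\phi^2\}$.*

Parts (a) and (b) need no design condition. If $R(L)=o(p)$ and $\delta\to0$ slowly enough, part (a) and Theorem 3.2(b) give

$$R(\hat\theta)\le R(L)+4+o(1+\mathcal C(\theta)).$$

Part (c) is the standard Lasso bound (Bickel et al., 2009), included to make the rate in (b) explicit.

### 3.3 General Quadratic Loss

For Example 2 we combine the preceding results with the layering device of Bhattacharya (1966). Rotate so that $A=\operatorname{diag}(a_1,\dots,a_p)$, where $a_1\ge\dots\ge a_p\ge a_{p+1}=0$. Let $P_j$ project on the first $j$ coordinates. Define a penalty on $\mathbb R^j$ by

$$\Psi_j(x)=\min\left\{\Psi(\mu)+\tfrac12\|(I-P_j)(y-\mu)\|^2:\ P_j\mu=x\right\}.$$

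Holding $(I-P_j)y$ fixed, apply Definition 2.1 to $P_jy$ with penalty $\Psi_j$ and $\nu=\sqrt j/2$. Call the result $\hat\theta^{(j)}$. Set

$$\hat\theta^A_i=\frac1{a_i}\sum_{j\ge i}(a_j-a_{j+1})\,\hat\theta_i^{(j)},$$

with $\hat\theta_i^A=y_i$ if $a_i=0$.

**Theorem 3.4 (General loss).** *For every penalty, every $A\succeq0$ and every $\theta$,*

$$R_A(\hat\theta^A)\le a_1+\dots+a_m,\qquad m=\min\{p,\ \lceil C(1+\mathcal C(\theta))\rceil\}.$$

*For the Lasso penalty with $\max_j\|X_j\|\le1$ and $\lambda\ge\sqrt{2\log(2d)}$, we also have $R_A(\hat\theta^A)<\operatorname{tr}A$ whenever $\operatorname{rank}A\ge3$.*

Least squares pays all $p$ eigenvalues of $A$. The new estimator never pays more. Under Theorem 3.3(c) it pays only the largest $O(1+s\log(2d)/\phi^2)$ of them. The rank condition cannot be removed, because least squares is admissible in dimensions one and two (Stein, 1956).

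### 3.4 Simultaneous Inference

Fix a radius $\chi>0$. For $k\ge3$, let $\alpha_k\in(0,k-2)$ be the unique solution of

$$(k-2)\operatorname{arsinh}(\chi/\sqrt\alpha)=\chi\sqrt\alpha,$$

and put $\alpha_k=0$ for $k\le2$. Let $\tilde\theta$ be (1.1) with $\alpha_{p-\hat s}$ in place of $(p-\hat s-2)_+$.

**Theorem 3.5 (Recentered confidence sets).** *For every $X,\lambda,\nu$ and $\theta$,*

$$\mathrm P(\|\tilde\theta-\theta\|\le\chi)\ge\mathrm P(\|\xi\|\le\chi).$$

The usual confidence ellipsoid can therefore be moved toward a model selected on the same data without being enlarged. The same holds for the Scheffé intervals that it implies. For a fixed target this is due to Hwang and Casella (1984), and our proof follows their calculation on each ray.

## 4 Verification in Dynamic Panels

With estimated residuals and non-Gaussian shocks, (2.1) holds only in the limit. Our estimators are discontinuous and $\theta$ may diverge, so a uniform approximation is needed.

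**Assumption 4.1 (Normal limit).** *The dimensions $p$ and $d$ are fixed. Along the sequence of models, $\xi_N=V_N^{-1/2}(\hat\beta-\beta_0)$ converges in law to $N(0,I_p)$ for nonrandom matrices $V_N\succ0$.*

For fixed dimension, this is the conclusion of Theorem 3.1 in SGCT. The first stage and the panel dependence enter only through it. An estimated $V_N$ is covered by conditioning, provided it is computed from independent groups set aside for that purpose. These groups may be a vanishing fraction of the sample.

**Theorem 4.1 (Uniform transfer).** *Let Assumption 4.1 hold and take the Lasso penalty. Let $\Lambda(\xi)$ be the $A$-loss of $S$, $\hat\theta$, $\hat\theta^A$ or $\tilde\theta$ at $y=\theta+\xi$. Then*

$$\sup_{x,\theta,X,\lambda,\nu,A,\chi}\left|\mathrm P(\Lambda(\xi_N)\le x)-\mathrm P(\Lambda(\xi)\le x)\right|\to0.$$

Integrate over $x\in[0,M]$. For each fixed $M$, the truncated panel risk $\mathbb E\min\{\Lambda(\xi_N),M\}$ then obeys the Gaussian bounds of Section 3 up to a uniform $o(1)$. The coverage bound of Theorem 3.5 also holds up to $o(1)$. No sparsity or minimum signal strength is assumed.

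## 5 Conclusion

A compromise between least squares and the Lasso can keep the sparse rate and still improve on least squares at every parameter value. Corrections built from a fixed-penalty Lasso residual cannot do so, while James–Stein shrinkage toward the square-root fit can.

The guarantees concern total loss across products, and a single elasticity may be estimated less well. We have not proved domination for cross-validated penalties, or for non-Gaussian panels of growing dimension.

## 6 Appendix

**Notation.** Write $\mathcal U_h=\{\ell>h\}$ and $\mathcal U=\mathcal U_0$. On $\mathcal U$, put $u=(y-S)/\ell$ and $q=\ell\operatorname{tr}H$, so that $\kappa=(q-1)_+$. The function $\ell$ is upper semicontinuous and satisfies $\ell\le F\le\|y\|+F(0)$. By Alexandrov's theorem, at almost every $y$ the matrix $H(y)$ gives both the second-order expansion of $F$ and the first-order expansion of its subgradients (Rockafellar and Wets, 1998, Chapter 13). We call such points *regular*. We write $\Pi_K$ for projection on a convex set $K$.

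### 6.1 Proofs of the Main Results

**Proof of Theorem 3.1.** By duality, $y-L(y)=\Pi_K(y)$, where $K=\{z:\|X'z\|_\infty\le\lambda\}$. This is a bounded polytope because $X$ has rank $p$. We show by induction on $\dim G$ that $Ag=0$ almost everywhere on every face $G$, including $K$ itself. The measure on $G$ is Lebesgue measure on its affine hull, or counting measure if $G$ is a vertex.

This suffices. When the projection of $y$ on a polytope lies in the relative interior of a face, it equals the projection of $y$ on that face's affine hull. It therefore falls in a null subset of that relative interior with probability zero.

*Step 1.* Choose $n$ with $G=\arg\max_K\langle n,\cdot\rangle$. Fix $x$ and put $z=\Pi_G(x)$. The inequality $\langle x+Mn-z,v-z\rangle\le0$ holds for every vertex $v$ of $G$. It holds for the other vertices of $K$ once $M$ is large, since for them $\langle n,v-z\rangle<0$. Hence $\Pi_K(x+Mn)=\Pi_G(x)$ for all large $M$. Apply the hypothesis at $\theta+Mn$ and use Fatou's lemma:

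$$\mathbb E\|A^{1/2}\{\xi-g(\Pi_G(\theta+\xi))\}\|^2\le\operatorname{tr}A.\tag{6.1}$$

*Step 2.* Let $\pi$ project on the linear space parallel to $G$. Let $f=A^{1/2}g$ on the relative interior of $G$, and $f=0$ on the rest of its affine hull. For $\theta$ in that hull, the induction hypothesis gives $A^{1/2}g(\Pi_G(\theta+\xi))=f(\theta+\pi\xi)$ almost surely. By (6.1) and compactness of $G$, $f$ is square integrable and integrable, and

$$\mathbb E\|f(\theta+\pi\xi)\|^2\le2\,\mathbb E\langle A^{1/2}\xi,f(\theta+\pi\xi)\rangle.$$

Integrate over $\theta$ in the affine hull. Fubini's theorem gives $\int\|f\|^2\le2\langle A^{1/2}\mathbb E\xi,\int f\rangle=0$. ∎

**Proof of Lemma 3.1.** Partition $\mathcal U$ into finitely many pieces according to the set $E=\{j:\nu|X_j'u|=\lambda\}$ and the signs of $X_E'u$. Fix a piece. Let $\mathcal V$ be the span of $X_E$, let $P$ project on $\mathcal V^\perp$, and put $k=p-\hat s$.

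The optimality conditions give $S\in\mathcal V$. They also fix the projection $u_0$ of $u$ on $\mathcal V$ throughout the piece. If $k=0$, then $u$ is constant. If $k\ge1$, discard the null set $\mathcal V$. With $\eta=(1-\|u_0\|^2)^{1/2}$, we then have

$$u=u_0+\eta\,\frac{Py}{\|Py\|},\qquad \|Py\|=\eta\ell.\tag{6.2}$$

At regular density points of the piece, $H$ is the derivative of this expression for $u=\nabla F$. So $q=k-1$ if $k\ge1$, and $q=0$ if $k=0$. ∎

**Proof of Theorem 3.2.** Put $c=\min(\ell^2,\kappa)$. Then $\hat\theta=y-(c/\ell)u$ on $\mathcal U$, and $\hat\theta=S=y$ elsewhere.

*(a)* Expand the square and apply (6.9) from Lemma 6.2:

$$R(\hat\theta)\le p+\mathbb E\left[\frac{c^2-2c\kappa}{\ell^2};\,\mathcal U\right].\tag{6.3}$$

Since $c\le\kappa$, the integrand is at most $-c^2/\ell^2=-\|\hat\theta-y\|^2$.

*(b)* By (6.8) and $q\le\kappa+1$,

$$R(S)=p+\mathbb E[\ell^2-2(q+1);\mathcal U]\ge p+\mathbb E[\ell^2-2\kappa-4;\mathcal U].$$

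Subtract this from (6.3). The resulting integrand is $4$ when $c=\ell^2$, and $4-(\ell-\kappa/\ell)^2$ when $c=\kappa$. In both cases it equals $4-\|\hat\theta-S\|^2$.

*(c)* For a uniform unit vector $\omega$, each $\sqrt p\,X_j'\omega$ is sub-Gaussian with variance proxy one. So some unit vector satisfies $\|X'\omega\|_\infty\le\sqrt{2\log(2d)/p}<\lambda/\nu$. For $y$ near that vector, zero minimizes (2.2). On this open set $F(y)=\|y\|=\ell$, so $\kappa=p-2>0$ and $\hat\theta\ne y$. Now apply (a). ∎

**Proof of Remark 3.1.** Rescaling reduces the claim to $\sigma=1$. Take $c=\min(\ell^2,\hat\sigma^2\kappa)$. Applying (6.9) conditionally on $\hat\sigma^2$ gives (6.3) again.

Now condition on $y$. Under its size-biased law, $\hat\sigma^2$ has mean $\mathbb E\hat\sigma^4/\mathbb E\hat\sigma^2=1$. Also, $c/\hat\sigma^2$ is nonincreasing in $\hat\sigma^2$. Chebyshev's association inequality under that law gives $\mathbb E[c\hat\sigma^2\mid y]\le\mathbb E[c\mid y]$. Hence $\mathbb E[c^2\mid y]\le\kappa\,\mathbb E[c\mid y]$, and (6.3) yields the claim. ∎

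**Proof of Theorem 3.3.** *(a) Step 1: monotonicity.* Write $e=L-\theta$, $\bar e=\mathbb Ee$, $r=\xi-e$, $w=S-L$, $D=\operatorname{df}(L)$ and $\rho=\ell/\nu$. Optimality gives $r\in\partial\Psi(L)$. It also gives some $z\in\partial\Psi(S)$ with $y-S=\rho z$ and $\|z\|\le\nu$, where $\|z\|=\nu$ if $\rho>0$. Since $r=\rho z+w$, monotonicity of $\partial\Psi$ yields

$$\|w\|^2\le(1-\rho)\langle z,w\rangle,\qquad\text{so}\qquad\|w\|\le|\rho-1|\nu.\tag{6.4}$$

Next compare $(S,z)$ with the pair $(L,r)$ computed from an independent copy of $y$, and average over the copy. This gives

$$\langle z+\bar e,w+e\rangle-\langle z,\bar e\rangle+D\ge R(L)\ge0.\tag{6.5}$$

The same averaging, applied to the monotone map $L$, gives $\langle\xi,e-\bar e\rangle+D\ge0$. Therefore $D\ge0$ and

$$\mathbb E\langle\xi,e-\bar e\rangle_+\le2D.\tag{6.6}$$

*Step 2: the event $\rho\le1$.* Here (6.4) gives $\|w\|^2\le p$ and $\|r\|\le\rho\nu+\|w\|\le\nu$. The map $y\mapsto\|r\|$ is 1-Lipschitz, and

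$$\mathbb E\|r\|\ge\sqrt p-1-R(L)^{1/2}\ge(1-\delta/8)\sqrt p.$$

By Gaussian concentration, this event contributes at most $pe^{-\delta^2p/4}$ to $\mathbb E\|w\|^2$.

*Step 3: the event $\rho>1$.* The hypothesis gives $\|\bar e\|\le\delta\nu/4$ and $D\le\sqrt{pR(L)}\le\delta\nu^2/2$. Substituting $w+e=\xi-\rho z$ in (6.5), we get

$$\rho(1-\delta/4)\nu^2\le(1+\delta/4)\nu\|\xi\|+3\delta\nu^2/4.$$

Thus $\rho-1\le C(\delta+\zeta)$, where $\zeta=(\|\xi\|/\sqrt p-1)_+$.

If $\zeta>\delta$, then (6.4) gives $\|w\|^2\le Cp\zeta^2$. By Gaussian concentration, this case contributes at most $Ce^{-\delta^2p/4}$.

If $\zeta\le\delta$, use (6.5) to bound $-\langle z,w\rangle$ in (6.4):

$$\|w\|^2\le C\delta\,\{\langle z,e-\bar e\rangle+\langle\bar e,w+e\rangle+D\}.$$

Put $a=\|e\|+\|\bar e\|$. Since $z=(\xi-e-w)/\rho$, the expression in braces is at most $\langle\xi,e-\bar e\rangle_++D+2a(a+\|w\|)$. Absorbing the term in $\|w\|$ gives

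$$\|w\|^2\le C\delta\{\langle\xi,e-\bar e\rangle_++D+a^2\}.$$

Take expectations, using (6.6) and $\mathbb Ea^2\le4R(L)$.

*(b)* If the hypothesis of (a) holds, combine (a), $R(S)\le2R(L)+2\mathbb E\|w\|^2$ and Theorem 3.2(b). If it fails, then $p\le512(1+R(L))$, and Theorem 3.2(a) suffices.

*(c)* Write $e=Xh$, where $h$ is the coefficient error. Optimality gives $\langle\xi-e,e\rangle\ge\lambda(\|h_{J^c}\|_1-\|h_J\|_1)$. On the event $\mathcal E=\{\|X'\xi\|_\infty\le\lambda/2\}$ it follows that

$$\|e\|^2+\tfrac\lambda2\|h_{J^c}\|_1\le\tfrac{3\lambda}2\|h_J\|_1.$$

Hence $\|e\|\le3\lambda\sqrt s/(2\phi)$ and $\langle\xi,e\rangle\le2\lambda\|h_J\|_1\le3\lambda^2s/\phi^2$ on $\mathcal E$.

The point $\xi=0$ lies in $\mathcal E$, and $L$ is 1-Lipschitz. So $\|e\|\le\|\xi\|+3\lambda\sqrt s/(2\phi)$ everywhere. Finally, $\mathrm P(\mathcal E^c)\le(2d)^{-2}$ and $p\le d$, so Cauchy–Schwarz gives $\mathbb E[\|\xi\|^2;\mathcal E^c]\le1$. Adding the contributions of $\mathcal E$ and $\mathcal E^c$ proves the bound. ∎

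**Proof of Theorem 3.4.** Condition on $(I-P_j)y$. Then $P_jy$ follows (2.1) in dimension $j$, and $\Psi_j$ is a nonrandom penalty. By partial minimization, its ordinary fit is $P_jL(y)$. Apply Theorem 3.3(b) and take expectations:

$$\mathbb E\|\hat\theta^{(j)}-P_j\theta\|^2\le\min\Big\{j,\ C\Big(1+\mathbb E\|P_j(L-\theta)\|^2+\sum_{i\le j}\mathbb E\,\xi_i(L_i-\theta_i)\Big)\Big\}.$$

Every $\mathbb E\,\xi_i(L_i-\theta_i)$, $i\le p$, is nonnegative because $L_i$ is nondecreasing in $y_i$. So the right side is at most $\min(j,m)$. Jensen's inequality in each coordinate gives

$$R_A(\hat\theta^A)\le\sum_j(a_j-a_{j+1})\,\mathbb E\|\hat\theta^{(j)}-P_j\theta\|^2\le\sum_j(a_j-a_{j+1})\min(j,m)=\sum_{j\le m}a_j.$$

If $a_3>0$, some $j\ge3$ has $a_j>a_{j+1}$. As in the proof of Theorem 3.2(c), there is a unit vector $\omega$ in the range of $P_j$ with $(\sqrt j/2)\|X'\omega\|_\infty\le\lambda/2$. For $y$ near $\omega$, the coefficient $b=0$ solves the $j$th square-root problem. Its value function is then $\|P_jy\|$ plus a term free of $P_jy$, so $\ell>0$ and $\kappa\ge j-2>0$. By Theorem 3.2(a), that layer has risk strictly below $j$. ∎

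**Proof of Theorem 3.5.** Use the pieces in the proof of Lemma 3.1. Only those with $k\ge3$ matter, since elsewhere $\tilde\theta=y$. By Lemma 6.1(a), each piece is a union of whole rays.

Put $\omega=Py/\|Py\|$. By (6.2), $y=(S+\ell u_0)+\eta\ell\omega$, so $dy=\eta^k\ell^{k-1}\,d\ell\,d\omega\,dS$. Given the piece and $(S,\omega)$, the length $\ell$ therefore has density

$$f(t)\propto t^{k-1}e^{-(t-m)^2/2},\qquad t>0,\quad m=\langle\theta-S,u\rangle.$$

The set of real $x$ with $\|S+xu-\theta\|\le\chi$ is empty or an interval $[x_-,x_+]$ with midpoint $m$ and length at most $2\chi$. If it is empty or $x_-\le0$, moving $\ell$ toward zero cannot lose coverage.

Suppose $x_->0$. With shrinkage constant $\alpha>0$, coverage occurs when $\ell\in[t_-,t_+]$, where $t_\pm>0$ solve $t_\pm-\alpha/t_\pm=x_\pm$. The derivative of the conditional coverage in $\alpha$ is

$$\frac{t_+f(t_+)}{t_+^2+\alpha}-\frac{t_-f(t_-)}{t_-^2+\alpha}.$$

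Put $v=\log(t_+/t_-)$. Since $t_++t_--2m=\alpha/t_++\alpha/t_-$, the ratio of the first term to the second is at least $\exp\{(k-2)v-\alpha\sinh v\}$. Subadditivity of $\operatorname{arsinh}$ on $[0,\infty)$ gives

$$v=\operatorname{arsinh}\frac{x_+}{2\sqrt\alpha}-\operatorname{arsinh}\frac{x_-}{2\sqrt\alpha}\le\operatorname{arsinh}\frac{\chi}{\sqrt\alpha}.$$

The function $(k-2)v-\alpha\sinh v$ is concave for $v\ge0$ and vanishes at zero. It is nonnegative at this upper bound whenever $\alpha\le\alpha_k$. So conditional coverage is nondecreasing on $[0,\alpha_k]$. The value $\alpha=0$ gives least squares. ∎

**Proof of Theorem 4.1.** Treat $x,\theta,X,\lambda,\nu$, the eigendecomposition of $A$ and the constants $\alpha_k$ as parameters. Minimization, differentiation and rank are all expressible by first-order formulas over the reals. By the Tarski–Seidenberg theorem, $\{\Lambda(\xi)\le x\}$ is therefore semialgebraic jointly in $\xi$ and the parameters. Consequently its boundary in $\xi$ lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $p$ and $d$.

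Take any sequence $Z_N$ of these sets, with polynomials $f_N$ normalized to have unit coefficient norm. Every subsequence has a further subsequence along which $f_N\to f\ne0$. The zero set of $f$ is closed and null. Given $\epsilon>0$, choose finitely many disjoint closed cubes that avoid it and have total Gaussian mass at least $1-\epsilon$.

For large $N$, $f_N$ has no zero on these cubes, so each cube lies inside or outside $Z_N$. Weak convergence applies to each cube. Hence $\limsup|\mathrm P(\xi_N\in Z_N)-\mathrm P(\xi\in Z_N)|\le2\epsilon$ along the subsequence. Since $\epsilon$ and the sequence were arbitrary, the claim follows. ∎

### 6.2 Supplementary Lemmas

**Lemma 6.1 (Rays).** *For every penalty and $\nu>0$:*

*(a) On $\mathcal U$, the fit $S$ is unique and $\nabla F=u$. For $y\in\mathcal U$ and $t>0$, the point $S(y)+tu(y)$ has square-root fit $S(y)$.*

*(b) On $\mathcal U$, $0\preceq H\preceq I/\ell$. For $h>0$, the map $\Phi_h(y)=y-hu(y)$ is a bijection from $\mathcal U_h$ to $\mathcal U$. For every Borel $f\ge0$,*

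$$\int_{\mathcal U}f(y)\,dy=\int_{\mathcal U_h}f(\Phi_hy)\det(I-hH(y))\,dy.\tag{6.7}$$

*(c) For each $h>0$, $\kappa(\Phi_hy)\le\kappa(y)$ for almost every $y\in\mathcal U_h$.*

*Proof.* (a) The set of minimizers in (2.2) is nonempty and compact. Let $\mu\ne y$ be one of them. The function $\|\cdot-\mu\|+\Psi(\mu)/\nu$ lies above the convex function $F$, touches it at $y$, and is smooth near $y$. So $F$ is differentiable at $y$, with gradient $u=(y-\mu)/\|y-\mu\|$. All minimizers thus lie on one half-line from $y$, and the farthest is unique.

For $t>0$, the point $y-tu$ is a minimizer exactly when $\nu u\in\partial\Psi(y-tu)$. This condition involves only the point and the direction. Hence $S(y)$ is a minimizer for every $S(y)+tu$ with $t>0$. A minimizer beyond $S(y)$ would also be one for $y$, which is impossible.

(b) At regular points, the same touching function bounds the Hessian by $I/\ell$. Bijectivity follows from (a). Since $y=\Phi_hy+h\nabla F(\Phi_hy)$, the map $\Phi_h$ is the restriction of the proximal map of $hF$, which is 1-Lipschitz. At almost every point of $\mathcal U_h$ its derivative is $I-hH$. The area formula gives (6.7).

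(c) The determinant in (6.7) is positive, so preimages of null sets under $\Phi_h$ are null. Thus almost every $y\in\mathcal U_h$ is a regular density point whose image is regular. Differentiating $y=\Phi_hy+h\nabla F(\Phi_hy)$ at such a point gives

$$(I+hH(\Phi_hy))(I-hH(y))=I.$$

Each eigenvalue $\eta$ of $H(y)$ therefore becomes $\eta/(1-h\eta)$ at $\Phi_hy$. Since $\ell\eta\le1$, we have $(\ell-h)\eta/(1-h\eta)\le\ell\eta$. Summing over eigenvalues gives $q(\Phi_hy)\le q(y)$. ∎

**Lemma 6.2 (Integration along rays).** *Let $v\ge0$ be a constant and $c=\min(\ell^2,v\kappa)$. Then*

$$\mathbb E[\ell\langle\xi,u\rangle;\mathcal U]=\mathbb E[q+1;\mathcal U],\tag{6.8}$$

$$\mathbb E[(c/\ell)\langle\xi,u\rangle;\mathcal U]\ge\mathbb E[c\kappa/\ell^2;\mathcal U].\tag{6.9}$$

*Proof.* Let $\varphi$ be the density of $y$. On $\mathcal U_h$, put $\varphi_h(y)=\varphi(\Phi_hy)\det(I-hH(y))$. For a Borel function $\psi$ with $0\le\psi\le\ell$, write $\nabla_h\psi=(\psi-\psi\circ\Phi_h)/h$. Applying (6.7) to $\psi\varphi$ gives

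$$\int_{\mathcal U_h}(\nabla_h\psi)\,\varphi_h=\int_{\mathcal U_h}\psi\,\frac{\varphi_h-\varphi}{h}-\frac1h\int_{\mathcal U\setminus\mathcal U_h}\psi\varphi.$$

The last term is at most $\mathrm P(0<\ell\le h)$ in absolute value, which tends to zero as $h\downarrow0$. Pointwise on $\mathcal U$, $(\varphi_h-\varphi)/h\to(\langle\xi,u\rangle-q/\ell)\varphi$. For $h\le1$, the middle integrand is bounded in absolute value by the integrable function

$$\ell(y)\sup_{\|x-y\|\le1}\|\nabla\varphi(x)\|+p\,\varphi(y).$$

Therefore

$$\lim_{h\downarrow0}\int_{\mathcal U_h}(\nabla_h\psi)\,\varphi_h=\mathbb E[\psi(\langle\xi,u\rangle-q/\ell);\mathcal U].\tag{6.10}$$

No continuity of $\psi$ has been used. Note also that $\varphi_h\to\varphi$, with integrable majorant $\sup_{\|x-y\|\le1}\varphi(x)$.

For $\psi=\ell$ we have $\nabla_h\psi=1$, and (6.10) gives (6.8).

Now take $\psi=c/\ell$. Lemma 6.1(c) gives $c\circ\Phi_h\le c$ almost everywhere. Where $\ell>2h$, it follows that

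$$\nabla_h\psi\ge-\frac{c}{\ell(\ell-h)}\ge-2.$$

Where $h<\ell\le2h$, we have $\psi\circ\Phi_h\le\ell-h\le h$, so $\nabla_h\psi\ge-1$. These lower bounds are uniformly bounded and converge pointwise to $-c/\ell^2$. By dominated convergence, the left side of (6.10) is at least $-\mathbb E[c/\ell^2;\mathcal U]$. Rearranging and using $c(q-1)=c\kappa$ proves (6.9). ∎
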